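# The Exact Energy–Latency Trade-off of Uncoordinated Random Access via Noisy Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $n$ transmit-only devices that identify themselves over a Boolean OR channel whose outputs are flipped with a fixed probability $q<1/2$. The devices wake up in arbitrary slots, chosen independently of the random codebook, and the number $d$ of active devices is unknown. Latency $O(d\ln n)$ is possible if $d$ is known or if all devices wake up together. We show that a factor $\ln d$ is lost when neither holds, and we find the exact constants. For $q>0$, let $w=\ln n/\big((1-2q)\ln\frac{1-q}{q}\big)$. We require the per-device miss probability and the per-slot rate of false reports to vanish as $n\to\infty$. A single scheme can then guarantee latency $\kappa w d\ln d$ and mean energy $\alpha w\ln d$ for all large $d$ if $\kappa>\kappa^*(\alpha)$, and cannot if $\kappa<\kappa^*(\alpha)$. Here $\kappa^*(\alpha)=\alpha e^{1/\alpha-1}$ for $\alpha\le1$, and $\kappa^*(\alpha)=1$ otherwise. The lower bound allows a global clock, while the scheme needs none. For $q=0$ the same statement holds with $w=\ln n/\ln\ln d$. If $d$ is at most a given $N=n^{o(1)}$, the trade-off is attained with decoding time polynomial in $N$ and $\ln n$.

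## I. INTRODUCTION

A sensor running on a tiny battery should ideally sleep until it has something to say, emit a few pulses, and never turn on a receiver. Inan, Kairouz and Özgür [1] asked how a massive population of low-energy devices can share a channel with minimal coordination. They proposed on-off signalling with energy detection, which turns device discovery into noisy group testing, and they bounded the codeword length under an energy constraint.

Their model removes channel estimation but keeps two forms of coordination. All active devices start in the same slot, and the code is designed for a known number $d$ of them. A device that never listens has no way to learn when the others start or how many there are.

Either assumption can be dropped at the cost of a constant factor in latency. If $d$ is known, random codewords of density $1/(2d)$ tolerate arbitrary shifts. If the devices start together, they can send codes designed for $2,4,8,\dots$ devices one after another. Both schemes have latency $O(d\ln n)$ (Remark 1 in Appendix B). The two fixes do not combine, because the dense beginning of a new codeword hides the sparse later part of an old one.

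In this paper we determine the cost of dropping both assumptions. For $q>0$, a lone device needs about
$$w=\frac{\ln n}{D},\qquad D=(1-2q)\ln\frac{1-q}{q},$$
pulses to be identified [2]. We prove that the smallest $\kappa$ for which one scheme can have latency $\kappa\, w\, d\ln d$ at all large loads is asymptotically $1$. Attaining it takes $w\ln d$ pulses per device. We also find the exact latency penalty for using fewer pulses. The noise enters only through the capacity per unit cost $D$, and the Shannon capacity of the channel plays no role.

The lower bound starts from a simple observation: in each slot, at most one pulse comes from a device strictly younger than all other devices pulsing there. Every scale of $d$ needs its own supply of such pulses. Waking interferers at a rate proportional to $\ln(T/s)$, at time $s$ of a window of length $T$, makes this accounting exact.

The scheme uses the fact that most interference comes from devices that have already sent far more pulses than they needed. A crude first pass finds those devices. A second pass then extracts the full $D$ nats from each remaining uncovered pulse.

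Section II defines the model and Section III states the trade-off. Section IV treats decoding complexity, and Section V lists open problems.

### A. Related work

For synchronous noisy group testing with known $d$, see the survey [3] and the exact thresholds for standard random designs in [4], [5]. Synchronous rateless random access is studied in [6], and asynchronous neighbor discovery over a linear channel in [7]. The single-user asynchronous capacity per unit cost was found in [8].

On the OR channel, Győri [9] studied asynchronous signature codes with a known bound on $d$. The closest coding result is that of De Marco and Kowalski [10]. Their superimposed codes handle unknown $d$ and arbitrary cyclic shifts with effective length $O(d^2\log n)$. Their guarantee holds for all active sets at once, which forces a nearly quadratic dependence on $d$. We allow a small error probability, as in [1].

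The closest lower bounds concern contention resolution, where a device leaves once a collision-free transmission is acknowledged. De Marco, Kowalski and Stachowiak [11] showed that unknown load and arbitrary wake-ups force superlinear latency. Cai et al. [12] obtained expected latency $\Theta(d\log d/\log\log d)$ for memoryless protocols without a global clock, and an upper bound of $d(\log\log d)^{1+o(1)}$ with one. A logarithmic loss also arises in [13], where an adversary schedules the players in every step.

We take from [11], [12] the idea of turning early transmissions into interference by staggering wake-ups. Our problem has no acknowledgments and allows arbitrary codes and joint decoding. Our bounds match in the leading constant, and a global clock does not improve that constant.

Several ingredients of our scheme are familiar. A pulse probability inversely proportional to age is the memoryless form of exponential backoff. Coarse decoding followed by a test on unmasked slots appears in [5]. Splitting an identity into pieces linked by an outer code or by random tags appears in [14], [15].

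## II. SYSTEM MODEL

Slots are indexed by $\tau\in\mathbb Z$, and $q\in[0,1/2)$ is fixed. A *codebook* gives each device $i\in[n]$ and each wake-up slot $u$ a finite binary word $M_{i,u}(1),M_{i,u}(2),\dots$, extended by zeros in both directions. It is *clockless* if $M_{i,u}$ does not depend on $u$. Otherwise it uses a global clock. The codebook may be random, with any distribution, and it is known to the central node.

A *pattern* is a set $\mathcal A$ of active devices with wake-up slots $(u_i)_{i\in\mathcal A}$. It is arbitrary, but fixed independently of the codebook and the noise. The central node observes
$$\hat Y_\tau=\Big(\bigvee_{i\in\mathcal A}M_{i,u_i}(\tau-u_i)\Big)\oplus Z_\tau,\tag{1}$$
where the $Z_\tau$ are i.i.d. Bernoulli$(q)$. After each slot it reports a set of identities, based on the outputs so far. It is told nothing about the pattern, and the devices receive no feedback.

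Let $J(y)=D$ if $q>0$, and $J(y)=\ln\ln\max(y,16)$ if $q=0$. For $\kappa>0$ put
$$w(d)=\frac{\ln n}{J(d)},\qquad T(d)=\kappa\,w(d)\,d\ln d .$$

*Definition 1:* Let $\alpha\in(0,\infty]$ and $16\le d_0\le N\le n$. A codebook and a decoder form an *$(\alpha,\kappa)$-scheme for loads $[d_0,N]$ with error $\epsilon$* if the following hold for every real $d\in[d_0,N]$ and every pattern with at most $d$ devices.

- **Latency.** Each active device is reported within $T(d)$ slots after waking, with probability at least $1-\epsilon$.
- **False reports.** In each slot, the expected number of inactive devices reported is at most $\epsilon$.
- **Energy.** Each device sends at most $\alpha\,w(d)\ln d$ pulses in expectation during its first $T(d)$ slots.

By causality, the second condition also covers devices that have not yet woken up. The case $\alpha=\infty$ has no energy constraint.

Our lower bounds also apply to a deterministic codebook with uniformly random active identities, since permuting the identities at random reduces that setting to ours. They cover private randomness as well, which can be made part of the codebook.

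## III. MAIN RESULTS

Define
$$\kappa^*(\alpha)=\begin{cases}\alpha\,e^{1/\alpha-1},&0<\alpha\le1,\\ 1,&1\le\alpha\le\infty.\end{cases}$$
We state the lower bound first. All proofs are in the appendices.

*Theorem 1:* Fix $q\in[0,1/2)$, $\alpha$, $\kappa$ and $d_0$. Suppose that, as $n\to\infty$, there are $(\alpha,\kappa)$-schemes for loads $[d_0,N]$ with $N\to\infty$ and error $\epsilon\to0$. Then $\kappa\ge\kappa^*(\alpha)$, even if the schemes use a global clock.

The theorem concerns a range of loads, as it must, because a code tuned to one value of $d$ is faster at that value. The obstruction does not come from small loads. When $\ln N=o(\ln n)$, the proof uses only loads above $\exp\sqrt{\ln N}$.

The bound is tight for every $\alpha$ and $q$.

*Theorem 2:* Fix $q\in[0,1/2)$, $\alpha$ and $\kappa>\kappa^*(\alpha)$. There are constants $d_0$ and $c>0$ such that, for all large $n$, there is a clockless $(\alpha,\kappa)$-scheme for loads $[d_0,n]$. Its error is at most $n^{-c}$ if $q>0$, and at most $n^{-c/\ln\ln n}$ if $q=0$.

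For $q>0$ and $d=n^{o(1)}$, a union bound gives exact recovery. With probability $1-o(1)$, all active devices are reported on time and no false report occurs in a given span of $n^{o(1)}$ slots.

The curve $\kappa^*$ has a threshold at $\alpha=1$, above which more energy buys nothing. Below it, the latency grows exponentially in $1/\alpha$. Cutting the energy by factors of $2$, $4$ and $10$ multiplies the latency by about $1.36$, $5.02$ and $810$.

For a fixed finite $\alpha$, the orders of growth compare as follows.

| Setting | Latency | Energy |
|---|---|---|
| Known $d$, common start, $q>0$ | $O(d\ln n)$ | $O(\ln n)$ |
| No coordination, $q>0$ | $\Theta(d\ln d\ln n)$ | $\Theta(\ln d\ln n)$ |
| No coordination, $q=0$ | $\Theta\big(\frac{d\ln d\ln n}{\ln\ln d}\big)$ | $\Theta\big(\frac{\ln d\ln n}{\ln\ln d}\big)$ |

In particular, any fixed amount of noise changes the order of the optimal latency.

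One might suspect that the factor $\ln d$ comes from quantizing the received energy to one bit. The next result shows that it persists for a large class of soft detectors.

*Theorem 3:* Replace (1) by a fixed memoryless channel whose output has law $W_k$ when exactly $k$ devices pulse. Suppose that $D_k=D_{\rm KL}(W_{k+1}\|W_k)$ is nonincreasing, that $D_0>0$, and that $\sum_kD_k\ln(k+2)<\infty$. Put $w(d)=\ln n/\sum_{k\ge0}D_k$. Then the hypotheses of Theorem 1 imply $\kappa\ge1$.

For example, consider on-off signalling at a fixed signal-to-noise ratio $P$ over noncoherent Rayleigh fading that is independent across slots and devices. Then $W_k=\mathcal{CN}(0,1+kP)$ and $D_k=r_k-\ln(1+r_k)$, where $r_k=P/(1+kP)$. This sequence decreases and is $O(k^{-2})$, so the theorem applies to the unquantized output.

## IV. DECODING

The decoder of Theorem 2 runs threshold tests on all $n$ codewords. When the load is subpolynomial in $n$, this scan can be avoided with no loss in the trade-off.

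*Theorem 4:* Fix $q\in[0,1/2)$, $\alpha$ and $\kappa>\kappa^*(\alpha)$. There are constants $d_0$ and $C$ with the following property. If $N\ge d_0$ and $\ln N=o(\ln n)$, there is a clockless $(\alpha,\kappa)$-scheme for loads $[d_0,N]$ with error $o(1)$. Its decoder uses at most $(N\ln n)^C$ memory and arithmetic operations per slot.

Each device encodes its identity with a Reed–Solomon code and sends the tagged symbols as short words, all at once. The decoder scans only the dictionary of short words. The exponent $C$ grows as $\kappa$ approaches $\kappa^*(\alpha)$.

## V. CONCLUSION

We found the first-order energy–latency trade-off of transmit-only random access over the noisy OR channel, with arbitrary wake-up times and unknown load. The results are asymptotic. Some error terms decay as slowly as $1/\ln\ln d$, so useful bounds at moderate $d$ will need further work. We also leave open the exact constant for the channels of Theorem 3, the constant for schemes that serve only loads $d=n^{\Omega(1)}$, and the trade-off when decoded devices can be told to stop.

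## REFERENCES

[1] H. A. Inan, P. Kairouz and A. Özgür, "Energy-limited massive random access via noisy group testing," *Proc. IEEE ISIT*, 2018.

[2] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, 1990.

[3] M. Aldridge, O. Johnson and J. Scarlett, "Group testing: An information theory perspective," arXiv:1902.06002.

[4] J. Chen and J. Scarlett, "Exact thresholds for noisy non-adaptive group testing," arXiv:2401.04884.

[5] A. Coja-Oghlan et al., "Noisy group testing via spatial coupling," arXiv:2402.02895.

[6] R. C. Yavas, V. Kostina and M. Effros, "Random access channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2021.

[7] X. Chen, L. Liu, D. Guo and G. W. Wornell, "Asynchronous massive access and neighbor discovery using OFDMA," arXiv:1706.09387.

[8] V. Chandar, A. Tchamkerten and D. Tse, "Asynchronous capacity per unit cost," arXiv:1007.4872.

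[9] S. Győri, "Signature coding for OR channel with asynchronous access," arXiv:cs/0508025.

[10] G. De Marco and D. R. Kowalski, "Ultra-resilient superimposed codes: Near-optimal construction and applications," arXiv:2506.13489.

[11] G. De Marco, D. R. Kowalski and G. Stachowiak, "Time and energy efficient contention resolution in asynchronous shared channels," arXiv:2209.14140.

[12] Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie and B. Plosk, "Contention resolution, with and without a global clock," arXiv:2602.12070.

[13] M. A. Bender et al., "Contention resolution against an adversarial scheduler," arXiv:2611.09747.

[14] V. K. Amalladinne, J.-F. Chamberland and K. R. Narayanan, "A coded compressed sensing scheme for unsourced multiple access," *IEEE Trans. Inf. Theory*, 2020.

[15] V. Guruswami and H.-P. Wang, "Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding," arXiv:2311.08283.

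## APPENDIX A
## THE PROOF OF THEOREM 1

Decreasing $N$ weakens the hypothesis, so we may assume that $N\to\infty$ and $\ln N=o(\ln n)$. Put
$$x_1=\ln N,\qquad \Lambda=\sqrt{\ln x_1},\qquad x_0=x_1e^{-\Lambda},\qquad w=w(N).$$
For $x\in[x_0,x_1]$, let $T_x=we^x$ and define $d_x$ by $T(d_x)=T_x$. Since $\ln x_0\sim\ln x_1$, we have $w(d)\sim w$ uniformly for $e^{x_0/2}\le d\le N$. Hence
$$d_x=(1+o(1))\frac{e^x}{\kappa x}\in[d_0,N],$$
and a device sends at most $(1+o(1))\alpha wx$ pulses in expectation by age $T_x$. Every $o(1)$ in this appendix is uniform in $x$ and in the wake-up slots.

Define the following functions of the codebook:
$$p_v(\tau)=\frac1n\sum_{i=1}^nM_{i,v}(\tau-v),\qquad F_\tau(s)=\sum_{j=1}^sp_{\tau-j}(\tau).$$
Write $g(\nu)=e^{-\nu}$.

### Step 1: A device needs $w$ uncovered pulses

*Lemma 1:* Fix $\delta\in(0,1/2)$. Let $\lambda(s)\ge0$ be nonincreasing, with $\sum_{s\le T_x}\lambda(s)\le(1-2\delta)d_x$. Then for every $u$,
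$$\mathbb E\sum_{1\le s\le T_x}p_u(u+s)\,g\big(\lambda(s)F_{u+s}(s)\big)\ge(1-o(1))\,w.\tag{2}$$

*Proof:* For each $1\le j\le T_x$, wake an independent Poisson$(\lambda(j))$ number of *interferers* in slot $u+j-1$. Also wake $m$ *targets* in slot $u$, where $m=1$ if $q>0$ and $m=\lfloor\delta d_x\rfloor$ if $q=0$. All identities are i.i.d. uniform, and repeated identities transmit as separate devices.

Let $\mathcal V$ be the event that the identities are distinct and number at most $d_x$. Chebyshev's inequality and $N^2=o(n)$ give $\Pr(\mathcal V)=1-o(1)$. Definition 1 applies to every pattern in $\mathcal V$.

Given the codebook, the number of interfering pulses in slot $u+s$ is Poisson with mean
$$\sum_{j\le s}\lambda(j)\,p_{u+j-1}(u+s)\ge\lambda(s)F_{u+s}(s).\tag{3}$$
Let $K$ be the expected number of slots in the window $(u,u+T_x]$ in which a given target pulses and no interferer does. By (3), $K$ is at most the left side of (2). It remains to show that $K\ge(1-o(1))w$.

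*Case $q>0$.* Let $\mathsf P$ be the joint law of the codebook, the identities, the wake-up slots and the outputs up to the end of the window. Let $\mathsf Q$ be the same law with the target silenced. Given the other variables, the outputs are independent, and their laws differ only in the slots counted by $K$. Thus $D_{\rm KL}(\mathsf P\|\mathsf Q)=DK$.

Let $A$ be the event that $\mathcal V$ holds and the target's identity is reported in the window. The latency condition gives $\mathsf P(A)=1-o(1)$. Under $\mathsf Q$ that identity is independent of the reports, so the false-report condition gives $\mathsf Q(A)\le T_x/n$. By data processing,
$$DK\ge\mathsf P(A)\ln\frac1{\mathsf Q(A)}-\ln2\ge(1-o(1))\ln n.$$

*Case $q=0$.* Let $S$ consist of the codebook and the interferers. Let $Y$ be the outputs in the window; all earlier outputs are zero. Let $I_1,\dots,I_m$ be the target identities.

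Given $\mathcal V$, the list of identities reported in the window has expected size at most $d_x+T_x$. So with probability $1-o(1)$ it contains a given $I_j$ and has size at most $(d_x+T_x)\ln n=n^{o(1)}$. Fano's inequality for lists gives $H(I_j\mid Y,S)=o(\ln n)$. Therefore
$$H(Y\mid S)\ge I(I_1,\dots,I_m;Y\mid S)\ge(1-o(1))\,m\ln n.$$

Given $S$, an output covered by an interferer is determined. Any other output $Y_{u+s}$ equals $1$ with probability at most $mp_u(u+s)$. For every $J$, the binary entropy satisfies $h(y)\le y\ln(e/y)\le Jy+e^{-J}$. Taking $J=\ln x_1$ gives
$$H(Y\mid S)\le mK\ln x_1+T_x/x_1 .$$
Finally, $T_x/x_1=O(wd_x)=o(m\ln n)$ and $w=\ln n/\ln x_1$. Hence $K\ge(1-o(1))w$. ∎

### Step 2: Passing from a device to a slot

Let $T^*=\lfloor T_{x_1}\rfloor$ and $U=(T^*)^2$. Choose $\tau$ uniformly from $\{1,\dots,U+T^*\}$, independently of the codebook, and put
$$\Phi(s)=F_\tau(s)/w,\qquad \varphi(s)=\Phi(s)-\Phi(s-1)=p_{\tau-s}(\tau)/w.$$
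Sum (2) over $u=1,\dots,U$ and group the terms by the value of $u+s$. For every $x$ and every $\lambda$ allowed in Lemma 1, this gives
$$\mathbb E\sum_{s\le T_x}\varphi(s)\,g\big(w\lambda(s)\Phi(s)\big)\ge1-o(1).\tag{4}$$
The random sequence $\Phi$ is the same for all $x$.

At most $U+2T^*$ wake-up slots contribute to $\Phi(s)$ for $s\le T^*$. The energy condition therefore gives
$$\mathcal E(x):=\mathbb E\,\Phi(\lfloor we^x\rfloor)\le(1+o(1))\,\alpha x,\qquad x_0\le x\le x_1.\tag{5}$$

Since $\Phi$ is nondecreasing and $\Phi(0)=0$, every nonincreasing $f\ge0$ satisfies
$$\sum_s\varphi(s)f(\Phi(s))\le\int_0^\infty f(y)\,dy.\tag{6}$$
This is the analytic form of the observation about the youngest pulse in a slot.

From here on we use only these properties of $g$:
$$g\text{ is nonincreasing},\quad 0\le g\le1,\quad\int_0^\infty g=1,\quad\int_0^\infty g(\nu)\ln(1+\nu)\,d\nu<\infty.\tag{7}$$

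### Step 3: The wake-up rates

Fix $\eta\ge0$, taking $\eta=0$ if $\alpha=\infty$. Fix $0<\mu<e^\eta/\kappa$, and choose $\delta>0$ with $\kappa(\mu e^{-\eta}+\delta)<1-2\delta$. Write $z_s=\ln(s/w)$ and define
$$w\lambda_x(s)=\frac{\mu\,(x-\eta-z_s)_++\delta}{x}+x\,\mathbf 1\{z_s\le x-3\ln x\}.$$
This is nonincreasing in $s$. Since $\sum_{s\ge1}(\ln(A/s))_+\le A$ for every $A>0$, we have for large $n$
$$\sum_{s\le T_x}\lambda_x(s)\le(\mu e^{-\eta}+\delta)\frac{e^x}{x}+\frac{e^x}{x^2}\le(1-2\delta)d_x .$$
So (4) holds with $\lambda=\lambda_x$.

### Step 4: Averaging over the load

Integrate (4) against $dx/x$ over $[x_0,x_1]$. The right side becomes $(1-o(1))\Lambda$. We split the left side into three ranges of $s$.

*Early ages: $z_s\le x-3\ln x$.* Here $w\lambda_x(s)\ge x$. By (6), these terms sum to at most $\int_0^\infty g(xy)\,dy=1/x$. Their integral is at most $1/x_0=o(1)$.

*Middle ages: $x-3\ln x<z_s\le x-\eta$.* Fix $s$ and integrate over $x$ first. Put
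$$\beta=\frac{3\ln x_1}{x_0-3\ln x_1}=o(1),\qquad G(y)=\int_y^\infty g .$$
If the range of $x$ is nonempty, then $z_s\ge x_0-3\ln x_1$, and the range lies in $[z_s+\eta,(1+\beta)z_s]$. With $y=\Phi(s)$, the integral that multiplies $\varphi(s)$ is at most
$$\int_{z_s+\eta}^{(1+\beta)z_s}g\Big(\frac{\mu y(x-\eta-z_s)}{(1+\beta)z_s}+\frac{\delta y}{x_1}\Big)\frac{dx}{z_s}\le f(y):=\min\Big\{\beta,\ \frac{1+\beta}{\mu y}\,G\Big(\frac{\delta y}{x_1}\Big)\Big\}.$$
The function $f$ is nonincreasing and does not depend on $s$. Apply (6) and split the integral at $1/\beta$ and $x_1$. The middle ages contribute at most
$$1+\frac{1+\beta}{\mu}\Big(\ln(\beta x_1)+\int_\delta^\infty G(y)\frac{dy}y\Big)=\Big(\frac1\mu+o(1)\Big)\Lambda .$$
Here the last integral is finite by (7), and $\ln(\beta x_1)=\Lambda+O(\ln\ln x_1)$.

*Late ages: $x-\eta<z_s\le x$.* This range is empty if $\eta=0$. Otherwise $g\le1$ and (5) bound its contribution by
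$$\int_{x_0}^{x_1}\frac{\mathcal E(x)-\mathcal E(x-\eta)}{x}\,dx\le\int_{x_0}^{x_1-\eta}\frac{\eta\,\mathcal E(x)}{x(x+\eta)}\,dx+\int_{x_1-\eta}^{x_1}\frac{\mathcal E(x)}x\,dx\le(\alpha\eta+o(1))\Lambda .$$

Add the three bounds and divide by $\Lambda$. Letting $n\to\infty$ and then $\mu\uparrow e^\eta/\kappa$ gives
$$\kappa e^{-\eta}+\alpha\eta\ge1,$$
where the second term is absent if $\eta=0$. The choice $\eta=0$ gives $\kappa\ge1$. For $\alpha<1$, the choice $\eta=1/\alpha-1$ gives $\kappa\ge\alpha e^{1/\alpha-1}$. ∎

## APPENDIX B
## THE PROOF OF THEOREM 2

We analyze a construction in which each device sends $m$ words at once. Theorem 2 uses $m=1$, and Theorem 4 uses larger $m$.

### The code and the decoder

Choose $0<a<\min(\alpha,1)$ and $\kappa'<\kappa$ with $\kappa'>\kappa^*(a)$. Put $r=a/\kappa'<1$. The last condition on $\kappa'$ says that
$$a\,(1+\ln(1/r))=1+4\sigma\quad\text{for some }\sigma>0.\tag{8}$$
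We take $\delta\in(0,1/4)$ small in terms of these constants, and then $d_0$ large. Implied constants may depend on $q,\alpha,\kappa,a,\kappa'$ and $\delta$. The notation $o_d(\cdot)$ refers to $d\to\infty$, uniformly in everything else.

Let $\ell\ge1$ and $L=m\ell$. Let $\mathcal D$ consist of the numbers $d_0(1+\delta)^j$, $j\ge0$, up to the first one that is at least $N$. Put
$$t_d=\lfloor\kappa'Ld\ln d/J(d)\rfloor,\qquad t=\max_{d\in\mathcal D}t_d .$$
We assume $t\le e^{2\ell}$. Then $|\mathcal D|=O(\ell)$, and $md\le t_d\le e^{2\ell}$ for $d\in\mathcal D$.

The *dictionary* has at most $e^\ell$ words $b$. Their bits $X_b(s)$ are independent Bernoulli$(\pi(s))$, where
$$\pi(s)=\frac1m\min\Big\{\delta,\ \frac{aL}{s\,J(s/L)}\Big\}\quad\text{for }1\le s\le t,$$
and $\pi(s)=0$ otherwise. A device sends the OR of its $m$ words. A pair $(b,v)$ is a *transmission* if word $b$ is sent by a device that wakes in slot $v$.

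In each slot, and for each $d\in\mathcal D$, the decoder examines the window $W=(u,u+T]$ formed by the last $T=t_d$ slots.

*First pass.* Let $\theta=(\ln d)^{-1/2}$ if $q>0$, and $\theta=1$ if $q=0$. For each word $b$ and each $v\in(u-t,u+T)$, *accept* $(b,v)$ if
$$S_1(b,v)=\sum_{\tau\in W:\ \hat Y_\tau=0}\big[(1-e^{-\theta})\pi(\tau-v)-\theta X_b(\tau-v)\big]\ge5\ell .$$

*Erasure.* Call a slot $\tau\in W$ *late* if $\tau-u>\delta T$. Let $R$ be the set of late slots in which no accepted pair has a pulse.

If $q=0$, there is one more step. Put
$$k=\Big\lfloor\frac{T}{d(\ln d)^\delta}\Big\rfloor,\qquad\gamma=(\ln d)^{2\delta-1}.$$
Cut $W$ into blocks of $k$ slots, the last possibly shorter. Delete from $R$ every block that contains more than $\gamma k$ slots of $R$ with output $1$.

*Second pass.* If $q>0$, let $\psi(1)=(1-q)/q$ and $\psi(0)=q/(1-q)$. If $q=0$, let $\psi(1)=1/\gamma$ and $\psi(0)=1$. *Output* the word $b$ if $(b,u)$ was accepted, or if
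$$S_2(b)=\sum_{\tau\in R}\big[X_b(\tau-u)\ln\psi(\hat Y_\tau)-\pi(\tau-u)(\psi(\hat Y_\tau)-1)\big]\ge(1+\delta)\ell .$$

*Proposition 1:* For small $\delta$ and large $d_0$, there is $c>0$ such that the following hold.

(i) For every pattern, the expected number of unsent words output in a slot is $O(\ell e^{-\delta\ell})$.

(ii) Suppose that at most $d\in\mathcal D$ devices are active and that all their words are distinct. If $(b,u)$ is a transmission, then $b$ is output in slot $u+t_d$, except with probability $O(e^{-c\ell/J(d)})$.

### Two lemmas

Assume the hypotheses of (ii), and fix a window $W=(u,u+T]$ with $T=t_d$. Put $\omega=\ell/J(d)$. Since $\pi$ is nonincreasing on $s\ge1$, its sum over any $T$ consecutive ages is at most
$$\sum_{s=1}^T\pi(s)\le\ell\int_0^{T/L}\min\Big\{\delta,\frac a{yJ(y)}\Big\}dy=(1+o_d(1))\,a\omega\ln d.\tag{9}$$
For $\delta T<s\le T$ we have
$$\pi(s)=(1+o_d(1))\,a\omega/s=O(\omega/T)=o_d(1).\tag{10}$$

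Let $e^{-\nu_\tau}$ be the probability that no transmission has a pulse in slot $\tau$. Since $-\ln(1-y)\le(1+\delta)y$ for $0\le y\le\delta$, summing (9) over at most $md$ transmissions gives
$$\sum_{\tau\in W}\nu_\tau\le(1+\delta+o_d(1))\,rT.\tag{11}$$
The *exposure* of a transmission $(b,v)$ is the deterministic quantity
$$\chi(v)=\sum_{\tau\in W}\pi(\tau-v)e^{-\nu_\tau}.$$

*Lemma 2:* A pair that is not a transmission is accepted with probability at most $e^{-5\ell}$. A transmission $(b,v)$ is rejected with probability at most
$$\exp\Big(5\ell+2q\theta^2\sum_{\tau\in W}\pi(\tau-v)-\frac{(1-2q)\theta}4\chi(v)\Big).\tag{12}$$
Both statements hold for any pulse probabilities $\pi(s)\le1/2$ and any $\theta\in(0,1]$.

*Proof:* In slot $\tau$ write $X=X_b(\tau-v)$, $\pi=\pi(\tau-v)$ and $A=(1-e^{-\theta})\pi$. Then $\mathbb Ee^{A-\theta X}=e^A(1-A)\le1$.

If $b$ is unsent, its bits are independent of the outputs, so $\mathbb Ee^{S_1}\le1$.

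Suppose $b$ is sent from slot $v'>v$. The bit $X_b(\tau-v)$ affects only the output in slot $\tau+v'-v>\tau$. It is therefore independent of $\hat Y_\tau$ and the earlier summands taken together. Conditioning successively gives $\mathbb Ee^{S_1}\le1$. If $v'<v$, the same argument applies in reverse time. Markov's inequality proves the first claim.

For a transmission the summands are independent, and
$$\Pr(\hat Y_\tau=0,X=1)=q\pi,\qquad\Pr(\hat Y_\tau=0,X=0)=q(1-\pi)+(1-2q)e^{-\nu_\tau}.$$
The factor contributed by slot $\tau$ to $\mathbb Ee^{-S_1}$ is thus
$$1+q\big(\mathbb Ee^{\theta X-A}-1\big)-(1-2q)e^{-\nu_\tau}(1-e^{-A}).$$
We have $\mathbb Ee^{\theta X-A}\le\exp(\pi(e^\theta+e^{-\theta}-2))\le1+2\pi\theta^2$ and $1-e^{-A}\ge\theta\pi/4$. Multiplying over $\tau$ and applying Markov's inequality gives (12). ∎

*Lemma 3:* For small $\delta$ and large $d$,
$$\sum_{\tau\text{ late}}\pi(\tau-u)e^{-\nu_\tau}\ge(1+3\sigma)\,\omega.$$

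*Proof:* For every $y>0$ we have $e^{-\nu}\ge y(1-\ln y-\nu)$. In slot $u+s$ take $y_s=\min\{1,s/(rT)\}$, so that $y_s/s\le1/(rT)$. For $\delta<r$, (11) gives
$$\sum_{\delta T<s\le T}\frac{e^{-\nu_{u+s}}}s\ge\int_{\delta/r}^1(1-\ln y)\,dy+\ln\frac1r-(1+\delta)-o_d(1).$$
The integral tends to $2$ as $\delta\to0$. The claim follows from (8) and (10). ∎

### Proof of Proposition 1(i)

Let $b$ be unsent. The bound of Lemma 2 for unsent words does not require the sent words to be distinct. So in a given window, some pair $(b,v)$ is accepted with probability at most $2te^{-5\ell}$.

If no such pair is accepted, then $R$ equals the set $R'$ obtained with $b$ removed from the dictionary. The set $R'$ and the outputs are jointly independent of $X_b$. For $X\sim$ Bernoulli$(\pi)$ and $\psi>0$ we have $\mathbb E\psi^Xe^{-\pi(\psi-1)}\le1$. Hence the score computed on $R'$ reaches $(1+\delta)\ell$ with probability at most $e^{-(1+\delta)\ell}$.

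Summing over at most $e^\ell$ words and $O(\ell)$ windows proves (i).

### Proof of Proposition 1(ii)

Call $(b,u)$ the target. By (9), the middle term in (12) is $O(\ell)$. So there is a constant $C_0$ such that each transmission with exposure at least $C_0\ell/\theta$ is rejected with probability at most $e^{-3\ell}$. Call such transmissions *strong* and the others *weak*.

Let $\mathcal G$ be the event that all strong transmissions are accepted and that every accepted pair is a transmission. There are at most $e^{2\ell}$ transmissions and $2e^{3\ell}$ tested pairs, so $\Pr(\mathcal G^c)\le3e^{-\ell}$.

Define two random subsets of $W$, both independent of the target's bits and of the noise:

- $I$ is the set of slots in which no other transmission pulses.
- $B$ is the set of slots in which some other weak transmission pulses.

If the target is accepted, it is output. If it is not accepted and $\mathcal G$ holds, then before any block deletion
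$$\{\tau\in I:\tau\text{ late}\}\subseteq R\subseteq I\cup B.\tag{13}$$
The probabilities below are unconditional, and we combine them with $\mathcal G$ by a union bound.

Let $H=\{\tau\in W:\nu_\tau>\delta\ln\ln d\}$. By (11), $|H|=o_d(T)$. Outside $H$ we have $1\le(\ln d)^\delta e^{-\nu_\tau}$. Summing the exposures of at most $md$ weak transmissions gives
$$\sum_{\tau\in W\setminus H}\Pr(\tau\in B)\le C_0(\ln d)^\delta\,dL/\theta.\tag{14}$$

*Case $q>0$.* The right side of (14) is $O(T(\ln d)^{\delta-1/2})$, so $\mathbb E|B|=o_d(T)$.

For late $\tau$, write $X_\tau=X_b(\tau-u)$ and $\pi_\tau=\pi(\tau-u)$. Let $\xi_\tau$ be the bracketed term in $S_2(b)$. Then $|\xi_\tau|\le C_1(X_\tau+\pi_\tau)$ for a constant $C_1$. Under (13),
$$S_2(b)\ge\sum_{\tau\text{ late}}\zeta_\tau,\qquad\zeta_\tau=\xi_\tau\mathbf 1\{\tau\in I\}-C_1(X_\tau+\pi_\tau)\mathbf 1\{\tau\in B\}.$$
The $\zeta_\tau$ are independent, because the sent words are distinct.

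Given $\tau\in I$, the output is $X_\tau\oplus Z_\tau$. The conditional means of $X_\tau\ln\psi(\hat Y_\tau)$ and $\psi(\hat Y_\tau)$ are then $\pi_\tau D$ and $1+O(\pi_\tau)$. Also $\Pr(\tau\in I)\ge e^{-\nu_\tau}$. Lemma 3 and (10) give
$$\sum_{\tau\text{ late}}\mathbb E\zeta_\tau\ge(1-o_d(1))(1+3\sigma)\ell-O(\ell/T)\,\mathbb E|B|\ge(1+2\sigma)\ell .$$
The $\zeta_\tau$ are bounded by a constant, and $\sum\mathbb E\zeta_\tau^2=O(\ell)$. For $\delta<\sigma$, Bernstein's inequality shows that their sum is below $(1+\delta)\ell$ with probability at most $e^{-c\ell}$.

*Case $q=0$.* Call a block *bad* if it meets $H$, or if its expected number of slots in $B$ exceeds $\gamma k/4$. Call it *good* otherwise. This classification is deterministic.

The sequence $\nu_\tau$ is nonincreasing between wake-ups, so $H$ is a union of at most $d$ intervals. The blocks meeting $H$ therefore cover at most $|H|+2dk=o_d(T)$ slots. By (14), the other bad blocks cover at most
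$$4C_0(\ln d)^\delta dL/\gamma=O\big(T\ln\ln d/(\ln d)^\delta\big)=o_d(T)$$
slots. By (10), the sum in Lemma 3 restricted to good blocks is still at least $(1+2\sigma)\omega$.

Note that $\gamma k/L\sim\kappa'(\ln d)^\delta/\ln\ln d\to\infty$, and that there are at most $e^{2\ell}$ blocks. Chernoff bounds show that the following all hold, except with probability $O(e^{-c\omega})$.

1. Each good block has at most $\gamma k/2$ slots in $B$. This fails for a given block with probability at most $e^{-\gamma k/12}\le e^{-3\ell}$.
2. The target has at most $\gamma k/2$ late pulses. Their expected number is $O(\omega)$.
3. The target has at least $(1+\sigma)\omega$ late pulses that lie both in $I$ and in good blocks.

Under (13), each slot of $R$ with output $1$ lies in $B$ or carries a pulse of the target. By properties 1 and 2, no good block is deleted. After deletion, $R$ has at most $2\gamma T$ slots with output $1$, while slots with output $0$ contribute nothing to $S_2$. Property 3 and (10) now give
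$$S_2(b)\ge(1+\sigma)\,\omega\ln\frac1\gamma-\frac{2\gamma T}{\gamma}\,O\Big(\frac\omega T\Big)=(1+\sigma)(1-2\delta)\ell-o_d(\ell).$$
This is at least $(1+\delta)\ell$ for small $\delta$ and large $d$. The proposition is proved. ∎

### Deadlines and energy

Suppose that
$$\ln n\le L\le(1+\delta)^3\ln n.\tag{15}$$
For real $d\in[d_0,N]$, choose $d'\in\mathcal D$ with $d\le d'\le(1+\delta)d$. For small $\delta$,
$$t_{d'}\le(1+\delta)^5(\kappa'/\kappa)\,T(d)\le T(d).$$
The integral in (9), with $T(d)$ in place of $T$, bounds the expected number of pulses of a device by age $T(d)$ by
$$(1+o_d(1))\,aL\ln d/J(d)\le\alpha\,w(d)\ln d .$$

To prove Theorem 2, take $m=1$, $\ell=\ln n$ and $N=n$. Give each device its own word, and report the device whenever its word is output. Then (15) holds, and $t\le n^2$ for large $n$. For $q=0$ we have $J(d)\le\ln\ln(2n)$ on $\mathcal D$. Proposition 1 gives the stated error bounds, after decreasing $c$. ∎

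*Remark 1:* Lemma 2 also proves the two baseline claims of Section I. If $d$ is known, take $m=1$, $\ell=\ln n$, $\theta=(1-2q)/16$, and $\pi=1/(2d)$ on $2Cd\ln n$ slots. Then $e^{-\nu_\tau}\ge1/2$, so (12) is at most $n^{5-\theta^2C}$ for a transmission that fills the window. The first pass alone therefore succeeds when $C$ is large. If $d$ is unknown but all devices start together, concatenate these codes for loads $2,4,8,\dots$.

## APPENDIX C
## THE PROOF OF THEOREM 3

Put $D=\sum_kD_k$ and
$$g(\nu)=\frac1D\sum_{k\ge0}D_k\,\frac{e^{-\nu}\nu^k}{k!}.$$
Since $D_k$ is nonincreasing, so is $g$, and $g\le1$. As a function of $\nu$, the weight $e^{-\nu}\nu^k/k!$ is a probability density with mean $k+1$. Hence $\int g=1$, and Jensen's inequality gives
$$\int_0^\infty g(\nu)\ln(1+\nu)\,d\nu\le\frac1D\sum_kD_k\ln(k+2)<\infty .$$
Thus (7) holds.

Now repeat the case $q>0$ of Lemma 1. A target pulse that meets exactly $k$ interfering pulses contributes $D_k$ to $D_{\rm KL}(\mathsf P\|\mathsf Q)$. By (3) and the monotonicity of $g$, this divergence is at most $D$ times the left side of (2). Its lower bound $(1-o(1))\ln n$ is unchanged, so (2) holds with the new $g$. Steps 2–4 of Appendix A with $\eta=0$ give $\kappa\ge1$. ∎

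## APPENDIX D
## THE PROOF OF THEOREM 4

Keep the constants of Appendix B, and put
$$Q=\lceil N\ln n\rceil,\quad j=\Big\lceil\frac4\delta\log_2Q\Big\rceil,\quad m_0=\Big\lceil\frac{\log_2n}j\Big\rceil,\quad m=\lceil(1+\delta)m_0\rceil,\quad\ell=(1+\delta)j\ln2 .$$
Since $\ln N=o(\ln n)$, we have $m_0\to\infty$. For large $n$, it follows that (15) holds, that $m\le Q\le2^j$, and that $t\le Q^3\le e^{2\ell}$.

Encode each identity with a Reed–Solomon code of length $m$ and dimension $m_0$ over the field with $2^j$ elements. As part of the codebook, give each device an independent uniform *tag* in $[Q^3]$. The dictionary consists of all triples (tag, position, symbol), so it has $Q^3m2^j\le e^\ell$ words. A device sends the $m$ triples formed from its tag and its Reed–Solomon codeword.

In each slot, the central node runs the decoder of Appendix B and groups the output words by tag. For each tag with at least $m_0$ distinct positions, it interpolates from $m_0$ such words. It reports the result if it is a valid identity.

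*False reports.* Each tag yields at most one report per slot. That report can be false only if an unsent word with this tag is output, or if two active devices share the tag. By Proposition 1(i), the expected number of false reports is $O(\ell e^{-\delta\ell})+N^2/Q^3=o(1)$.

*Latency and energy.* With probability $1-o(1)$ the active tags are distinct, and then so are all sent words. Condition on such tags. Consider a device that wakes in slot $u$, and take $d'$ as in Appendix B.

By Proposition 1(ii), each of its words is missed in slot $u+t_{d'}$ with probability $o(1)$. For $q=0$ this uses $J(d')\le\ln\ln t\le\ln(2\ell)$ and $\ell\to\infty$. Since $m-m_0\ge\delta m/(1+\delta)$, Markov's inequality shows that at least $m_0$ of its words are output with probability $1-o(1)$. With probability $1-o(1)$, no unsent word is output in that slot. The device is then reported correctly. The deadline and the energy bound follow from (15) as before.

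*Complexity.* The central node stores the dictionary, which has at most $te^\ell$ bits, and the last $t$ outputs. It does not need the assignment of tags to devices. The two passes take $O(|\mathcal D|\,e^\ell t^2)=Q^{O(1/\delta)}$ operations per slot, and the interpolations take $Q^{O(1)}$. ∎
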